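\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\no}[1]{\|#1\|_{(1)}}
\newcommand{\nt}[1]{\|#1\|_{(2)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Least favourable alternatives for maximal projection tests on the hypersphere and a stable Hurwitz theorem}
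\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternatives that are hardest to detect for the maximal projection tests of uniformity on $\Sp$. Among spherical harmonics of a fixed order, the local Bahadur efficiency has a lower bound that is attained exactly by the harmonic Cartan--M\"unzner polynomials. For order three these exist only if $d=2,5,8,14,26$. We prove that in every other dimension the bound is exceeded by a factor $1+c$, where $c>0$ is an absolute constant. The proof rests on a dimension-free stability theorem for the Hurwitz--Radon matrix equations. We show that a real $d\times d\times d$ tensor of spectral norm one has squared Hilbert--Schmidt norm at most $(20d^2+8d)/21$ if $d\ge8$, so that Hurwitz's $1,2,4,8$ theorem cannot be circumvented even asymptotically. We also show that a real sums of squares formula of size $[r,s,N]$ with $600\log(2s)\le r\le s$ requires $N\ge s+cs/\log(2s/r)$. For small $r/s$ this exceeds $r+s-1$, the limit of the classical topological obstructions.
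\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding whether directions $U_1,\ldots,U_n$, sampled independently from a law on the hypersphere $\Sp=\{x\in\R^d:\|x\|=1\}$, $d\ge2$, are uniformly distributed is a basic task of directional statistics, see \cite{MJ}. Throughout, $U$ denotes a uniformly distributed point of $\Sp$. Borodavka and Ebner \cite{BE} proposed to reject uniformity for large values of
\[
T_{n,\beta}=n\max_{b\in\Sp}\Big(\frac1n\sum_{j=1}^n(b^\top U_j)^\beta-\E(b^\top U)^\beta\Big)^2,\qquad\beta\in\mathbb N.
\]
For $\beta=1$ this is the Rayleigh test, and $\beta=3$ gives a spherical version of the skewness of Malkovich and Afifi \cite{MA}. They computed local Bahadur efficiencies against von Mises--Fisher, Watson and Legendre polynomial alternatives. A recent power study of a maximum test in a related Gaussian model is \cite{ADD}.

All three alternatives are rotationally symmetric about an axis, and this favours a test that searches for one good direction. It leaves open how much efficiency the test guarantees. To answer this, let $\mathcal H_m$ be the space of spherical harmonics of order $m$, and consider the densities
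\begin{equation}\label{eq:alt}
1+\kappa h,\qquad h\in\mathcal H_m\setminus\{0\},\quad\kappa\to0^+,
\end{equation}
with respect to the uniform law. The local Bahadur efficiency $\Lambda_\beta(h)$ of $T_{n,\beta}$ turns out to be proportional to $\|h\|_\infty^2/\|h\|_2^2$, where $\|h\|_2^2=\E h(U)^2$. The least favourable alternatives are therefore the flattest spherical harmonics. For the skewness test we prove that there is an absolute constant $c>0$ with
\begin{equation}\label{eq:main}
\min_{h\in\mathcal H_3\setminus\{0\}}\Lambda_3(h)\quad
\begin{cases}
=\ \dfrac{4}{5d(d+2)}, & \text{if } d\in\{2,5,8,14,26\},\\[3mm]
\ge\ (1+c)\,\dfrac{4}{5d(d+2)}, & \text{for every other } d.
\end{cases}
\end{equation}
The exceptional dimensions come from Cartan's isoparametric cubics \cite{Car}. The difficulty lies in the second line. A classification of exact extremizers says nothing about objects that become extremal as $d\to\infty$, and we have to show that there are none.

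This question is tied to three classical problems. For a $k$-linear form $F$ on $\R^d$, write $\|F\|$ for the maximum of $|F(x_1,\ldots,x_k)|$ over unit vectors, and $\hs F^2$ for the sum of its squared coefficients.

First, every trilinear form satisfies $\hs F^2\le d^2\|F\|^2$. The best constant in this inequality determines the best rank-one approximation ratio of \cite{Qi}. Cobos, K\"uhn and Peetre \cite{CKP} showed that the order $d^2$ is correct, and further bounds from random tensors are found in \cite{KT,DM}. Li, Nakatsukasa, Soma and Uschmajew \cite{LNSU} showed that equality is possible only for $d=1,2,4,8$, since it amounts to Hurwitz's theorem on composition algebras \cite{Hur}. To our knowledge it was not known whether the constant is $(1-o(1))d^2$ for large $d$. It is not: Corollary \ref{cor:tensor} gives
\[
\hs F^2\le\frac{20d^2+8d}{21}\,\|F\|^2,\qquad d\ge8,
\]
with equality for the octonions at $d=8$.

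Second, if $F$ is the third moment tensor of a standardized random vector, then $\hs F^2$ is Mardia's skewness \cite{Mar} and $\|F\|^2$ is the skewness of Malkovich and Afifi. Their quotient is at most $d(d+2)/2$. By Theorem \ref{thm:cubic} it is at most $(1-c)d(d+2)/2$ outside the five dimensions in \eqref{eq:main}. Exact extremal problems for symmetric tensors in small dimensions are treated in \cite{AKU}.

Third, Hurwitz asked for which $N$ there are real bilinear forms $z_1,\ldots,z_N$ in $x$ and $y$ such that
\begin{equation}\label{eq:sos}
(x_1^2+\cdots+x_r^2)(y_1^2+\cdots+y_s^2)=z_1^2+\cdots+z_N^2.
\end{equation}
See \cite{Sha} for the history and \cite{HWY} for the link to circuit complexity. The classical topological lower bounds on $N$ are obstructions to nonsingular bilinear maps. They cannot exceed $r+s-1$, because multiplication of polynomials is nonsingular. Corollary \ref{cor:sos} shows that $N\ge s+Kr$ for any prescribed $K$, as soon as $r/s$ is a small enough constant and $s$ is large. We are not aware of an earlier bound over $\R$ that passes $r+s-1$ with $r$ proportional to $s$.

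Section \ref{sec:bah} reduces the efficiency problem to flat spherical harmonics and identifies the exact extremizers of every order. Section \ref{sec:hur} contains the stability theorems, and Section \ref{sec:cubic} applies them to prove \eqref{eq:main}. Open questions are collected in Section \ref{sec:out}. Appendix \ref{app:A} states the published results that we use, Appendix \ref{app:B} contains two technical lemmas, and Appendix \ref{app:C} contains the proofs.

\section{Bahadur efficiencies}\label{sec:bah}

Let $\nu_d(m)=\dim\mathcal H_m$, and let $P^d_m$ be the $d$-dimensional Legendre polynomial with $P_m^d(1)=1$. We identify $h\in\mathcal H_m$ with its extension to a homogeneous harmonic polynomial. By the Funk--Hecke theorem there are numbers $\lambda_m\ge0$, depending on $\beta$ and $d$, such that
\begin{equation}\label{eq:fh}
\big(\E\,(b^\top U)^\beta h(U)\big)^2=\lambda_m\,h(b)^2,\qquad h\in\mathcal H_m,\ b\in\Sp,\ m\ge1.
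\end{equation}
They vanish unless $m\le\beta$ and $\beta+m$ is even. Put $v_\beta=\operatorname{Var}(b^\top U)^\beta=\sum_{j=1}^\beta\lambda_j\nu_d(j)$.

Let $c_\beta(\kappa)$ be the exact Bahadur slope of $T_{n,\beta}$ under \eqref{eq:alt}, and let $\mathrm{KL}(\kappa)$ be the Kullback--Leibler information of \eqref{eq:alt} relative to the uniform law. The local efficiency with respect to the likelihood ratio test is
\[
\Lambda_\beta(h)=\lim_{\kappa\to0^+}\frac{c_\beta(\kappa)}{2\,\mathrm{KL}(\kappa)},
\]
see \cite{Nik} for these notions. The two propositions of this section combine classical results.

\begin{prop}\label{prop:eff}
For $m\ge1$ and $h\in\mathcal H_m\setminus\{0\}$ we have
\begin{equation}\label{eq:eff}
\Lambda_\beta(h)=\frac{\lambda_m}{v_\beta}\,\frac{\|h\|_\infty^2}{\|h\|_2^2}
\qquad\text{and}\qquad
\frac{d+2m-2}{m}\le\frac{\|h\|_\infty^2}{\|h\|_2^2}\le\nu_d(m).
\end{equation}
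The upper bound is attained if and only if $h$ is a multiple of $P^d_m(\theta^\top\cdot)$ for some $\theta\in\Sp$.
\end{prop}

Hence the efficiencies against Legendre polynomial alternatives in \cite[Table 1]{BE} are the largest possible within each order. For the other extreme, call $h\in\mathcal H_m$ a \emph{harmonic Cartan--M\"unzner polynomial} if $\|\nabla h(x)\|=m$ for all $x\in\Sp$, where $\nabla$ is the gradient in $\R^d$.

\begin{prop}\label{prop:iso}
The lower bound in \eqref{eq:eff} is attained by $h$ if and only if $h$ is a multiple of a harmonic Cartan--M\"unzner polynomial. Such a polynomial exists exactly in the following cases:
\begin{enumerate}[label=\roman*)]
\item $d=2$ or $m=1$;
\item $m=2$ and $d$ is even;
\item $m=3$ and $d\in\{5,8,14,26\}$;
\item $m=4$ and $d\in\{6,10\}$;
\item $m=6$ and $d\in\{8,14\}$.
\end{enumerate}
\end{prop}

\begin{remark}\label{rem:two}
For $m=2$ the parity of $d$ hardly matters. If $d$ is odd, the quadratic form with eigenvalues $1$ and $-1$, each of multiplicity $(d-1)/2$, and one eigenvalue $0$ misses the lower bound only by the factor $d/(d-1)$. One might expect that in the same way the obstructions for $m=3$ fade as $d$ grows. The next two sections show that they do not.
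\end{remark}

\section{Stability of the Hurwitz--Radon equations}\label{sec:hur}

A \emph{contractive family of size $(r,N)$} is a linear map $x\mapsto A_x$ from $\R^r$ to the real $N\times N$ matrices such that $\op{A_x}\le\|x\|$ for all $x$. For an orthonormal basis $e_1,\ldots,e_r$ write $A_a=A_{e_a}$. The \emph{defect}
\[
\eps=1-\frac1{rN}\sum_{a=1}^r\Tr(A_a^\top A_a)\in[0,1]
\]
does not depend on the basis. It vanishes if and only if $A_x$ is orthogonal for every unit vector $x$, that is,
\begin{equation}\label{eq:HR}
A_a^\top A_b+A_b^\top A_a=2\delta_{ab}I,\qquad a,b=1,\ldots,r.
\end{equation}
These are the Hurwitz--Radon equations. They force $r\le2\log_2N+2$, and for $r=N$ they force $N\in\{1,2,4,8\}$, see \cite{Hur,Rad,Sha}. Our first theorem is a quantitative form of the latter statement.

\begin{theorem}\label{thm:square}
Every contractive family of size $(d,d)$ has defect
\[
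\eps\ge\frac{d-8}{21\,d}.
\]
\end{theorem}

Applying the theorem to three-dimensional slices gives a bound for tensors of any order.

\begin{corollary}\label{cor:tensor}
Let $F$ be a real $k$-linear form on $\R^d$ with $k\ge3$. If $d\ge8$, then
\[
\hs F^2\le\frac{20d+8}{21\,d}\;d^{\,k-1}\,\|F\|^2 .
\]
Moreover, there is an absolute constant $c>0$ such that $\hs F^2\le(1-c)\,d^{\,k-1}\|F\|^2$ for all $k\ge3$ and all $d\notin\{1,2,4,8\}$.
\end{corollary}

For the cubic problem we need families with fewer parameters than rows. The second theorem covers these, with a loss that is only logarithmic in $N/r$.

\begin{theorem}\label{thm:rect}
If $300\log(2N/r)\le r\le N$, then every contractive family of size $(r,N)$ has defect
\[
\eps\ge\frac{10^{-7}}{\log(2N/r)}.
\]
\end{theorem}

Some lower bound on $r$ of order $\log N$ is needed, because \eqref{eq:HR} has solutions with $r\ge2\log_2N$ whenever $N$ is a power of two.

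\begin{corollary}\label{cor:sos}
There is an absolute constant $c>0$ such that every identity \eqref{eq:sos} with $600\log(2s)\le r\le s$ satisfies
\[
N\ge s+\frac{c\,s}{\log(2s/r)}.
\]
In particular, for every $K>0$ there is a $\rho>0$ such that $N\ge s+Kr$ whenever $600\log(2s)\le r\le\rho s$.
\end{corollary}

\begin{remark}\label{rem:credit}
The closest earlier results concern approximate representations of the relations \eqref{eq:HR}, see Gowers and Hatami \cite{GH} and Regev and Vidick \cite{RV}. There one deduces that $N$ is exponential in the number of generators, provided that the error is polynomially small in that number. Applied to about $\log N$ of the $A_a$, such results bound $\eps$ from below by a negative power of $\log N$. This would yield a weaker form of Corollary \ref{cor:sos}, but nothing that is uniform in the dimension.

Our proofs use, in addition, that $\op{A_x}\le\|x\|$ holds for \emph{all} $x$. This makes the map $M\mapsto r^{-1}\sum_aA_aMA_a^\top$ spread out every matrix of rank one, like the randomizing maps of \cite{HLSW}. On the other hand, a small defect makes the same map almost preserve products of an even number of the $A_a$. The two properties are incompatible. In the proof of Theorem \ref{thm:rect} we measure almost commuting involutions one after another, a device taken from quantum information theory, see \cite{CRSV}.
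\end{remark}

\section{Least favourable alternatives of order three}\label{sec:cubic}

We now turn to symmetric forms, for which the elementary bound is $d(d+2)/2$ in place of $d^2$.

\begin{theorem}\label{thm:cubic}
Every symmetric trilinear form $F$ on $\R^d$, $d\ge2$, satisfies
\begin{equation}\label{eq:cubic}
\hs F^2\le\frac{d(d+2)}2\,\|F\|^2 .
\end{equation}
\begin{enumerate}[label=\roman*)]
\item If $d\in\{2,5,8,14,26\}$, the constant is sharp. Equality holds exactly if $F(x,x,x)$ is a multiple of a harmonic Cartan--M\"unzner polynomial.
\item There is an absolute constant $c>0$ such that, in every other dimension, \eqref{eq:cubic} remains true with the right-hand side multiplied by $1-c$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:eff}
There is an absolute constant $c>0$ with the following property. If $\beta\ge3$ is odd and $d\notin\{2,5,8,14,26\}$, then
\[
\Lambda_\beta(h)\ge(1+c)\,\frac{\lambda_3}{v_\beta}\,\frac{d+4}{3}\qquad\text{for all }h\in\mathcal H_3\setminus\{0\}.
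\]
In the five remaining dimensions the minimum of $\Lambda_\beta(h)$ equals $\lambda_3(d+4)/(3v_\beta)$. In particular, \eqref{eq:main} holds.
\end{corollary}

\begin{example}
Identify $\R^5$ with the symmetric $3\times3$ matrices $Q$ of trace zero, normed by $\|Q\|^2=\Tr Q^2$. Cartan's cubic is $h(Q)=\sqrt6\,\Tr Q^3$. Hermitian matrices over the complex numbers, the quaternions and the octonions give the cubics for $d=8,14,26$. By Proposition \ref{prop:eff}, the best efficiency of $T_{n,3}$ in $\mathcal H_3$ is $2(d-1)/(5(d+2))$. Table \ref{tab} compares it with the worst one. Already for $d=5$ they differ by a factor of ten.

If $V$ has the density \eqref{eq:alt} with Cartan's cubic, then $\sqrt d\,V$ is standardized, and its third moment tensor is a multiple of $h$. Hence the quotient of the two skewness measures from Section \ref{sec:intro} does reach $d(d+2)/2$ in these dimensions.
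\end{example}

\begin{table}[t]
\centering
\begin{tabular}{l|rrrrr}
\toprule
$d$ & 2 & 5 & 8 & 14 & 26\\
\midrule
Legendre polynomial (best case) & 0.1000 & 0.2286 & 0.2800 & 0.3250 & 0.3571\\
Cartan cubic (worst case) & 0.1000 & 0.0229 & 0.0100 & 0.0036 & 0.0011\\
\bottomrule
\end{tabular}
\caption{Extreme local Bahadur efficiencies of $T_{n,3}$ against alternatives of order three.}\label{tab}
\end{table}

\section{Conclusion and outlook}\label{sec:out}

The worst-case efficiency of the maximal skewness test meets its natural lower bound in five dimensions and stays uniformly above it in all others. The reason is that the Hurwitz--Radon equations have no approximate contractive solutions with $r$ proportional to $N$, once $N$ is large.

Several questions remain. Our proof does not give an explicit constant in Theorem \ref{thm:cubic} ii), and we do not expect $20/21$ to be the optimal limiting constant in Corollary \ref{cor:tensor}. For harmonics of order $m\ge4$, which matter for the kurtosis test $T_{n,4}$, we only have Proposition \ref{prop:iso} and no uniform gap. We do not know whether the logarithm in Theorem \ref{thm:rect} is necessary. Corollary \ref{cor:sos} does not improve the known bounds in the balanced case $r=s$. Finally, for fixed $d\ge3$ and $m\to\infty$ the lower bound in \eqref{eq:eff} stays bounded, and our methods say nothing about how flat the harmonics of high order on $\mathcal S^2$ can be.

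\appendix

\section{Some facts on spherical harmonics and symmetric forms}\label{app:A}

For $h\in\mathcal H_m$ we have, see \cite[Chapter 3]{Gro},
\begin{equation}\label{eq:repr}
h(\theta)=\nu_d(m)\,\E\,P^d_m(\theta^\top U)h(U),\qquad
\E\,P^d_m(\theta^\top U)^2=\frac1{\nu_d(m)},\qquad
\Delta_{\mathcal S}h=-m(m+d-2)h,
\end{equation}
where $\Delta_{\mathcal S}$ is the Laplace--Beltrami operator.

\begin{theorem}[\cite{BE}, Proposition 5.1]\label{thm:slope}
Consider alternatives whose densities converge in $L^1$ to the uniform density as $\kappa\to0^+$, and let $\gamma_\kappa(b)=\E_\kappa(b^\top U_1)^\beta-\E(b^\top U)^\beta$. Then $c_\beta(\kappa)=(1+o(1))\max_{b\in\Sp}\gamma_\kappa^2(b)/v_\beta$.
\end{theorem}

\begin{theorem}[\cite{Kel,Ban}]\label{thm:banach}
A symmetric real $m$-linear form $F$ on a Euclidean space satisfies $\|F\|=\max_{\|x\|=1}|F(x,\ldots,x)|$. In particular, a homogeneous polynomial $h$ of degree $m$ satisfies $\|\nabla h\|\le m\|h\|_\infty$ on the unit sphere.
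\end{theorem}

\begin{theorem}[\cite{Car,Mue,Abr}, see also \cite{CR}, Chapter 3]\label{thm:class}
Let $d\ge3$. A hypersurface in $\Sp$ with exactly $m$ distinct constant principal curvatures, all of the same multiplicity $\mu=(d-2)/m$, exists if and only if one of the following holds: $m\in\{1,2\}$ and $\mu\in\mathbb N$; $m=3$ and $\mu\in\{1,2,4,8\}$; $m\in\{4,6\}$ and $\mu\in\{1,2\}$. In each of these cases there is a harmonic Cartan--M\"unzner polynomial of degree $m$ on $\R^d$.
\end{theorem}

Let $F$ be a symmetric trilinear form on $\R^d$. Regard $F_{ab}=F(e_a,e_b,\cdot)$, $t=\sum_aF_{aa}$ and $G(x)=F(x,x,\cdot)$ as vectors in $\R^d$. The cubic $F(x,x,x)$ is harmonic if and only if $t=0$. The formulas for the fourth and sixth moments of $U$ give, for every quadratic form $Q$,
\begin{equation}\label{eq:mom}
\E\,Q(G(U))=\frac{2\sum_{a,b}Q(F_{ab})+Q(t)}{d(d+2)},\qquad
\E\,F(U,U,U)^2=\frac{6\hs F^2+9\|t\|^2}{d(d+2)(d+4)}.
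\end{equation}

\section{Technical lemmas}\label{app:B}

For a complex $D\times D$ matrix $M$ put $\tau(M)=D^{-1}\Tr M$ and $|M|=(M^*M)^{1/2}$, and define $\no M=\tau(|M|)$ and $\nt M^2=\tau(M^*M)$. We constantly use that $|\tau(M)|\le\no M$, and that multiplication by a contraction on either side does not increase $\no\cdot$. The symbol $\preceq$ denotes the order of Hermitian matrices.

\begin{lemma}\label{lem:rel}
For a contractive family of size $(r,N)$ with defect $\eps$ there is an orthonormal basis of $\R^r$ such that, for all $a\ne b$,
\begin{gather*}
\no{I-A_a^\top A_a}=\no{I-A_aA_a^\top}=\eps,\\
\no{A_a^\top A_b+A_b^\top A_a}\le2\eps,\qquad\no{A_aA_b^\top+A_bA_a^\top}\le2\eps.
\end{gather*}
\end{lemma}

\begin{proof}
The quadratic form $x\mapsto\tau(A_x^\top A_x)$ has mean $1-\eps$ on the unit sphere. Choose a unit vector $e_1$ at which it equals $1-\eps$. The mean on the unit sphere of $e_1^\perp$ is again $1-\eps$, so induction yields an orthonormal basis with $\tau(A_a^\top A_a)=1-\eps$ for every $a$. Since $R_a=I-A_a^\top A_a\succeq0$, we get $\no{R_a}=\tau(R_a)=\eps$.

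Let $H=A_a^\top A_b+A_b^\top A_a$. From $(A_a\pm A_b)^\top(A_a\pm A_b)\preceq2I$ we obtain $\pm H\preceq R_a+R_b$. If $P_+$ and $P_-$ are the projections onto the positive and the negative spectral subspace of $H$, then
\[
\no H=\tau(P_+H)-\tau(P_-H)\le\tau\big((P_++P_-)(R_a+R_b)\big)\le2\eps.
\]
The transposed family is contractive too, and it has the same quadratic form. This gives the remaining assertions.
\end{proof}

The next lemma bounds the number of almost independent involutions that a spreading map can almost preserve.

\begin{lemma}\label{lem:info}
Let $Z_1,\ldots,Z_\ell,V_1,\ldots,V_\ell$ be Hermitian involutions, and let $X_a$, $a\in J$, be finitely many Hermitian contractions, all of the same size. Suppose that, for all $j\ne k$ and $a\in J$,
\begin{equation}\label{eq:four}
\no{Z_kZ_jZ_k-Z_j},\quad\no{Z_kV_jZ_k-V_j},\quad\no{V_jZ_jV_j+Z_j},\quad\no{X_aZ_jX_a-Z_j}\quad\le\ \delta .
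\end{equation}
Suppose further that there is a constant $K\le\frac12e^{\ell/16}$ with
\begin{equation}\label{eq:spread}
\frac1{|J|}\sum_{a\in J}\tau(PX_aP'X_a)\le K\,\tau(P)\,\tau(P')\qquad\text{for all }P,P'\succeq0.
\end{equation}
Then $\ell\delta\ge1/2000$.
\end{lemma}

\begin{proof}
Let $\Pi_j^{\pm1}=(I\pm Z_j)/2$. For $\eta\in\{\pm1\}^j$ put $Y_\eta=\Pi_j^{\eta_j}\cdots\Pi_1^{\eta_1}$, with $Y_\eta=I$ for $j=0$. Summing over $\eta\in\{\pm1\}^j$ gives $\sum Y_\eta^*Y_\eta=\sum Y_\eta Y_\eta^*=I$.

The map $\mathcal E_k(M)=\sum_\pm\Pi_k^{\pm1}M\Pi_k^{\pm1}=(M+Z_kMZ_k)/2$ is a contraction for $\no\cdot$ and for $\op\cdot$. Write
\[
\mathcal E_{<j}(M)=\mathcal E_1\circ\cdots\circ\mathcal E_{j-1}(M)=\sum_{\eta\in\{\pm1\}^{j-1}}Y_\eta^*MY_\eta .
\]
By telescoping and \eqref{eq:four},
\begin{equation}\label{eq:pinch}
\no{\mathcal E_{<j}(M)-M}\le\sum_{k<j}\no{\mathcal E_k(M)-M}\le\frac{\ell\delta}2\qquad\text{for }M\in\{Z_j,V_j\}.
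\end{equation}
For $\eta\in\{\pm1\}^\ell$ let $P_\eta=Y_\eta^*Y_\eta$ and $p(\eta)=\tau(P_\eta)$. Then $p$ is a probability distribution. Summing $P_\eta$ over $\eta_{j+1},\ldots,\eta_\ell$ gives the corresponding matrix for $(\eta_1,\ldots,\eta_j)$. In particular,
\begin{equation}\label{eq:marg}
\sum_\eta\eta_jP_\eta=\mathcal E_{<j}(Z_j).
\end{equation}

\emph{Step 1: most of the mass of $p$ sits on small atoms.} Let $m_j$ be the conditional expectation of $\eta_j$ given $\eta_1,\ldots,\eta_{j-1}$ under $p$. Then
\[
\E_p|m_j|=\sum_{\eta\in\{\pm1\}^{j-1}}|\tau(Y_\eta^*Z_jY_\eta)|.
\]
Abbreviate $Y=Y_\eta$, $Z=Z_j$ and $V=V_j$. Since $V^2=I$,
\[
2\tau(Y^*ZY)=\Big[\tau\big((YV)^*Z(YV)\big)-\tau\big((VY)^*Z(VY)\big)\Big]+\tau\big(Y^*(VZV+Z)Y\big).
\]
The bracket has modulus at most $2\nt Y\nt{YV-VY}$. We have $\sum_\eta\nt Y^2=1$ and, by \eqref{eq:pinch},
\[
\sum_\eta\nt{YV-VY}^2=2\,\tau\big(V(V-\mathcal E_{<j}(V))\big)\le\ell\delta.
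\]
The last term has modulus at most $\tau(YY^*|VZV+Z|)$, and these numbers sum to at most $\delta$. By the Cauchy--Schwarz inequality, $\E_p|m_j|\le\sqrt{\ell\delta}+\delta/2$.

If $p(\eta)>0$, then $2^\ell p(\eta)=\prod_j(1+\eta_jm_j)\le\exp(\sum_j|m_j|)$. Markov's inequality therefore shows that $\Gamma=\{\eta:p(\eta)\le2^{-\ell}e^{\ell/16}\}$ satisfies
\begin{equation}\label{eq:atoms}
p(\Gamma^c)\le16\sqrt{\ell\delta}+8\delta.
\end{equation}

\emph{Step 2: a coupling near the diagonal.} Define
\[
q(\eta,\eta')=\frac1{|J|}\sum_{a\in J}\tau(P_\eta X_aP_{\eta'}X_a)\ge0 .
\]
As $X_a^2\preceq I$, we have $\sum_\eta q(\eta,\eta')\le p(\eta')$, so $q$ has total mass at most one. By \eqref{eq:marg}, \eqref{eq:pinch} and \eqref{eq:four},
\[
\sum_{\eta,\eta'}\eta_j\eta_j'\,q(\eta,\eta')\ge\frac1{|J|}\sum_{a\in J}\tau(Z_jX_aZ_jX_a)-\ell\delta\ge1-2\ell\delta.
\]
Let $B=\{(\eta,\eta'):\eta^\top\eta'\ge\ell/2\}$. Averaging over $j$ gives $1-2\ell\delta\le q(B)+\frac12(1-q(B))$, that is,
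\begin{equation}\label{eq:diag}
q(B)\ge1-4\ell\delta.
\end{equation}

\emph{Step 3: comparison.} By \eqref{eq:spread} we have $q(\eta,\eta')\le Kp(\eta)p(\eta')$. By Hoeffding's inequality, for each $\eta$ there are at most $2^\ell e^{-\ell/8}$ vectors $\eta'$ with $(\eta,\eta')\in B$. Splitting according to whether $\eta'\in\Gamma$, we obtain
\[
q(B)\le p(\Gamma^c)+Ke^{-\ell/16}\le p(\Gamma^c)+\tfrac12.
\]
With \eqref{eq:atoms} and \eqref{eq:diag} this yields $\frac12\le12\ell\delta+16\sqrt{\ell\delta}$, which is false for $\ell\delta<1/2000$.
\end{proof}

\section{Proofs of main results}\label{app:C}

\noindent\textbf{Proof of Proposition \ref{prop:eff}.}
\begin{proof}
Under \eqref{eq:alt} we have $\gamma_\kappa^2(b)=\kappa^2\lambda_mh(b)^2$ by \eqref{eq:fh}, and $2\,\mathrm{KL}(\kappa)=\kappa^2\|h\|_2^2+O(\kappa^3)$ by Taylor's formula. Theorem \ref{thm:slope} gives the formula for $\Lambda_\beta(h)$. The upper bound and its equality case follow from \eqref{eq:repr} and the Cauchy--Schwarz inequality.

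On $\Sp$ the radial derivative of $h$ is $mh$. By \eqref{eq:repr}, the tangential gradient has mean square $m(m+d-2)\|h\|_2^2$. Theorem \ref{thm:banach} thus yields
\begin{equation}\label{eq:kellogg}
m(d+2m-2)\|h\|_2^2=\E\|\nabla h(U)\|^2\le m^2\|h\|_\infty^2 ,
\end{equation}
which is the lower bound.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:iso}.}
\begin{proof}
Equality in \eqref{eq:kellogg} means that $\|\nabla h\|=m\|h\|_\infty$ on all of $\Sp$. At a maximum point of $|h|$ this identity always holds, so equality is equivalent to $\|\nabla h\|$ being constant on $\Sp$. For $d=2$ this is true for every $h\in\mathcal H_m$.

Let $d\ge3$, and let $h$ be a harmonic Cartan--M\"unzner polynomial, so that $\|h\|_\infty=1$. Where $|h|<1$, write $h=\cos(m\phi)$. Then $\phi$ has a spherical gradient of length one, so its level sets are parallel hypersurfaces, and \eqref{eq:repr} gives $\Delta_{\mathcal S}\phi=(d-2)\cot(m\phi)$. Along a normal geodesic, the principal curvatures of parallel hypersurfaces in a sphere have the form $\cot(\phi-\vartheta_i)$, $i=1,\ldots,d-2$, and their sum is $\Delta_{\mathcal S}\phi$. Hence
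\[
\sum_{i=1}^{d-2}\cot(\phi-\vartheta_i)=(d-2)\cot(m\phi).
\]
Comparing poles and residues shows that, modulo $\pi$, the $\vartheta_i$ take each of the values $0,\pi/m,\ldots,(m-1)\pi/m$ exactly $(d-2)/m$ times. Theorem \ref{thm:class} now gives both the necessity and the sufficiency of the stated list.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:square}.}
\begin{proof}
We may assume $d\ge9$. We work in the basis of Lemma \ref{lem:rel}, and we estimate one quantity from both sides.

\emph{Upper bound.} For real symmetric $d\times d$ matrices define the bilinear form
\[
\psi(Z,Z')=\tau(Z)\tau(Z')-\frac1d\sum_{a=1}^d\tau(Z'A_aZA_a^\top).
\]
For unit vectors $v,w$ we have $\sum_a(w^\top A_av)^2=\max_{\|x\|=1}(w^\top A_xv)^2\le1$, and so $\psi(vv^\top,ww^\top)\ge0$. Thus $\psi$ is nonnegative on pairs of positive semidefinite matrices, and $\psi(I,I)=\eps$. If $Z$ and $Z'$ are symmetric contractions, splitting them into positive and negative parts gives $|\psi(Z,Z')|\le\psi(|Z|,|Z'|)\le\psi(I,I)$. Therefore
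\begin{equation}\label{eq:up}
\frac1d\sum_{a=1}^d\tau(Z'A_aZA_a^\top)\le\tau(Z)\tau(Z')+\eps.
\end{equation}

\emph{Lower bound.} Consider products of the $A_a$ in which transposed and untransposed factors alternate. By Lemma \ref{lem:rel}, two operations change such a product only slightly in $\no\cdot$. An \emph{exchange} swaps two adjacent distinct indices, keeps the positions of the transpositions and reverses the sign, and it costs at most $2\eps$. A \emph{cancellation} deletes two adjacent factors with the same index, and it costs at most $\eps$. Put
\[
W=A_1^\top A_2A_3^\top A_4,\qquad W'=A_1A_2^\top A_3A_4^\top,
\]
and let $Z$ and $Z'$ be the symmetric parts of $W$ and $W'$. Both are contractions.

Four cancellations give $\tau(W'^\top W')\ge1-4\eps$. Six exchanges reverse the order of four indices, so $\no{W'-W'^\top}\le12\eps$. Hence
\[
\tau(Z'W')=\tau(W'^\top W')+\tfrac12\tau\big((W'-W'^\top)W'\big)\ge1-10\eps.
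\]
For $a\ge5$, four exchanges turn $A_aW$ into $W'A_a$. With one cancellation we get $\no{A_aWA_a^\top-W'}\le9\eps$. Since $Z'$ is symmetric, it follows that
\[
\tau(Z'A_aZA_a^\top)=\tau(Z'A_aWA_a^\top)\ge1-19\eps,\qquad a\ge5 .
\]
For $a\le4$ this trace is at least $-1$. The left-hand side of \eqref{eq:up} is therefore at least $1-8/d-19\eps$.

Finally, $\tau(W)=\tau(A_2A_3^\top A_4A_1^\top)$, and three exchanges turn the last product into $-W'$. So $|\tau(W)+\tau(W')|\le6\eps$, which implies $\tau(Z)\tau(Z')=\tau(W)\tau(W')\le9\eps^2$. Inequality \eqref{eq:up} now reads
\[
1-\frac8d\le20\eps+9\eps^2 .
\]
If $\eps\le1/9$, the right-hand side is at most $21\eps$. If $\eps>1/9$, there is nothing to prove.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:tensor}.}
\begin{proof}
Let $k=3$ and $\|F\|=1$. Then $A_x=F(x,\cdot,\cdot)$ is a contractive family of size $(d,d)$ with defect $1-\hs F^2/d^2$, and Theorem \ref{thm:square} gives the first claim. For $d\ge9$ the defect is at least $1/189$. For each $d\in\{3,5,6,7\}$ it has a positive minimum, by compactness and Hurwitz's theorem. This gives the second claim. For $k>3$, fix basis vectors in $k-3$ of the arguments and sum over the resulting $d^{\,k-3}$ trilinear forms, each of which has norm at most $\|F\|$.
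\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rect}.}
\begin{proof}
Let $\ell=\lceil16\log(16N/r)\rceil$. Since $r\le N$, we have $\ell\le66\log(2N/r)$, and hence $4\ell\le r$. In the basis of Lemma \ref{lem:rel} put
\[
X_a=\begin{pmatrix}0&A_a^\top\\A_a&0\end{pmatrix}.
\]
These are symmetric matrices of size $2N$ with $\op{\sum_ax_aX_a}\le\|x\|$ for $x\in\R^r$. For $a\ne b$ they satisfy $\no{I-X_a^2}=\eps$ and $\no{X_aX_b+X_bX_a}\le2\eps$. As in the proof of Theorem \ref{thm:square}, an exchange costs $2\eps$ and a cancellation costs $\eps$.

For a Hermitian contraction $H$, the matrix $\sgn H$, with $\sgn0=1$, is a Hermitian involution, and $\no{\sgn H-H}\le\no{I-H^2}$. For $j=1,\ldots,\ell$ define
\[
H_j=\frac i2\,(X_{2j-1}X_{2j}-X_{2j}X_{2j-1}),\qquad Z_j=\sgn H_j,\qquad V_j=\sgn X_{2j}.
\]
The matrix $H_j$ is a Hermitian contraction with $\no{H_j-iX_{2j-1}X_{2j}}\le\eps$. One exchange and two cancellations turn $(iX_{2j-1}X_{2j})^2$ into $I$, so $\no{I-H_j^2}\le6\eps$. Consequently
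\[
\no{Z_j-iX_{2j-1}X_{2j}}\le7\eps,\qquad\no{V_j-X_{2j}}\le\eps.
\]
Let $J=\{2\ell+1,\ldots,r\}$. Substituting these approximations and then using four, two, one and two exchanges, respectively, we find for $j\ne k$ and $a\in J$ that
\begin{alignat*}{2}
\no{Z_kZ_j-Z_jZ_k}&\le36\eps,\qquad&\no{Z_kV_j-V_jZ_k}&\le20\eps,\\
\no{V_jZ_j+Z_jV_j}&\le18\eps,&\no{X_aZ_j-Z_jX_a}&\le18\eps.
\end{alignat*}
Thus \eqref{eq:four} holds with $\delta=36\eps$, where the last of its four bounds needs one more cancellation.

Let $u,v\in\C^{2N}$ be unit vectors. The real part and the imaginary part of the vector $(u^*X_av)_{a\le r}$ both have norm at most one, so $\sum_a|u^*X_av|^2\le2$. By the spectral decompositions of $P,P'\succeq0$,
\[
\sum_{a=1}^r\tau(PX_aP'X_a)\le4N\,\tau(P)\,\tau(P').
\]
All terms are nonnegative and $|J|\ge r/2$, so \eqref{eq:spread} holds with $K=8N/r\le\frac12e^{\ell/16}$. Lemma \ref{lem:info} gives $36\,\eps\,\ell\ge1/2000$. The claim follows from $36\cdot66\cdot2000<10^7$.
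\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:sos}.}
\begin{proof}
Identity \eqref{eq:sos} says that $z=A_xy$, where the $N\times s$ matrix $A_x$ is linear in $x$ and $A_x^\top A_x=\|x\|^2I$. In particular $N\ge s$. If $N\ge2s$, the claim holds for every $c\le\log2$. Otherwise $\log(2N/r)\le2\log(2s/r)\le r/300$. Appending $N-s$ zero columns gives a contractive family of size $(r,N)$ with defect $1-s/N$, and Theorem \ref{thm:rect} yields $N-s\ge10^{-7}s/(2\log(2s/r))$. The last assertion holds because $x/\log(2x)\to\infty$ as $x=s/r\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:cubic}.}
\begin{proof}
Let $\|F\|=1$ and $h(x)=F(x,x,x)$, and let $L_z$ be the symmetric matrix of $F(z,\cdot,\cdot)$. Then $\op{L_z}\le\|z\|$ and $\Tr L_z=t^\top z$, and $\|G(x)\|\le1$ on $\Sp$. By \eqref{eq:mom},
\begin{equation}\label{eq:G}
\frac{2\hs F^2+\|t\|^2}{d(d+2)}=\E\|G(U)\|^2\le1.
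\end{equation}
This proves \eqref{eq:cubic}. Since $\nabla h=3G$, equality holds exactly if $h$ is a harmonic Cartan--M\"unzner polynomial. Proposition \ref{prop:iso} gives i). By compactness it also gives ii) in any bounded range of dimensions.

Suppose that ii) fails. Then there is a sequence of forms with
\[
d\to\infty,\qquad\|F\|=1,\qquad\hs F^2=\big(\tfrac12+o(1)\big)d^2 .
\]
All limits below are taken along this sequence. We construct from it contractive families that contradict Theorem \ref{thm:rect}.

\emph{Step 1: there are unit vectors $\theta$ with}
\begin{equation}\label{eq:theta}
h(\theta)\to1,\qquad\tau(L_\theta)\to0,\qquad\liminf\tau(L_\theta^2)\ge\tfrac12 .
\end{equation}
By \eqref{eq:G} we have $\|t\|=o(d)$, so $\tau(L_z)\to0$ uniformly in $z\in\Sp$. Moreover $\|G(U)\|\to1$ in probability, and $h(U)\to0$ in probability by \eqref{eq:mom}.

The matrix $M=\sum_{a,b}F_{ab}F_{ab}^\top$ satisfies $z^\top Mz=\Tr L_z^2$ and $\Tr M=\hs F^2$. Apply \eqref{eq:mom} with $Q(z)=z^\top Mz$, and use $\sum_{a,b}Q(F_{ab})=\Tr M^2\ge(\Tr M)^2/d$. This gives
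\[
\E\,\tau\big(L_{G(U)}^2\big)\ge\frac{2\hs F^4}{d^3(d+2)}\to\frac12 .
\]
The random variable $\tau(L_{G(U)}^2)$ is at most one. So for each fixed $\alpha\in(0,\frac12)$ it exceeds $\frac12-\alpha$ with probability at least $\alpha-o(1)$. We can therefore choose $x\in\Sp$ such that $h(x)\to0$, $\|G(x)\|\to1$ and $\liminf\tau(L_{G(x)}^2)\ge\frac12$.

Let $y$ be the normalized component of $G(x)$ orthogonal to $x$. Since $x^\top G(x)=h(x)$, we have $\|y-G(x)\|\to0$ and $F(x,x,y)\to1$. Now
\[
1\ge\tfrac12\Big[h\big(\tfrac{\sqrt3}2x+\tfrac12y\big)-h\big(\tfrac{\sqrt3}2x-\tfrac12y\big)\Big]=\tfrac98F(x,x,y)+\tfrac18h(y),
\]
so $h(y)\to-1$. The vector $\theta=-y$ satisfies \eqref{eq:theta}.

\emph{Step 2: the spectrum of $L_\theta$.} Since $\|G(\theta)\|\le1$ and $\theta^\top G(\theta)\to1$, we have $F(\theta,\theta,u)\to0$ uniformly over unit vectors $u\perp\theta$. Take any sequence of such vectors along which $F(\theta,u,u)\to\lambda$ and $h(u)\to\mu$. Passing to the limit in $h(\theta\cos\phi+u\sin\phi)\le1$ gives
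\[
\cos^3\phi+3\lambda\cos\phi\sin^2\phi+\mu\sin^3\phi\le1\qquad\text{for all }\phi\in\R .
\]
The left-hand side equals $1+3(\lambda-\frac12)\phi^2+\mu\phi^3+O(\phi^4)$. Hence
\begin{equation}\label{eq:second}
\lambda\le\tfrac12,\qquad\text{and}\qquad\lambda=\tfrac12\ \text{ implies }\ \mu=0.
\end{equation}

Consider the eigenvalues $\xi$ of the compression of $L_\theta$ to $\theta^\perp$. By \eqref{eq:second} they lie in $[-1,\frac12+o(1)]$. By \eqref{eq:theta} their average is $o(1)$, and the average of their squares is at least $\frac12-o(1)$. So the numbers $(1+\xi)(\frac12-\xi)=\frac12-\frac\xi2-\xi^2$ are all at least $-o(1)$, while their average is at most $o(1)$. It follows that, for some sequence $\alpha\to0$, all but $o(d)$ of the eigenvalues lie within $\alpha$ of $-1$ or of $\frac12$. Let $E_-$ and $E_+$ be the corresponding spectral subspaces of $\theta^\perp$. As the eigenvalues have average $o(1)$,
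\[
r:=\dim E_-=\big(\tfrac13+o(1)\big)d,\qquad N:=\dim E_+=\big(\tfrac23+o(1)\big)d .
\]

\emph{Step 3: the blocks of $F$.} For unit vectors $u$ and $z$ with $z\perp\theta$ we have $F(\theta,u,u)^2+F(z,u,u)^2\le\|G(u)\|^2\le1$. Taking $u$ in $E_-$ and in $E_+$, we obtain the first two of the following statements. The third follows from \eqref{eq:second} and Theorem \ref{thm:banach} on $E_+$. All three hold uniformly over unit vectors $z$.
\begin{enumerate}[label=\roman*)]
\item For $z\perp\theta$, the compression of $L_z$ to $E_-$ has operator norm $o(1)$.
\item For $z\perp\theta$, the compression $S_z$ of $L_z$ to $E_+$ has operator norm at most $\frac{\sqrt3}2+o(1)$.
\item For $z\in E_+$ we have $\op{S_z}=o(1)$.
\end{enumerate}
Compute $\hs F^2$ in an orthonormal basis adapted to $E_-$, $E_+$ and their orthogonal complement. Each slice $L_{e_a}$ has squared Hilbert--Schmidt norm at most $d$. So the coefficients with an index outside $E_-\oplus E_+$ contribute $o(d^2)$. Among the others, those with at least two indices in $E_-$ contribute $o(d^2)$ by i), and those with three indices in $E_+$ contribute $o(d^2)$ by iii). Only the coefficients with one index in $E_-$ and two in $E_+$ remain. For an orthonormal basis $w_1,\ldots,w_r$ of $E_-$ this gives
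\[
3\sum_{a=1}^r\Tr S_{w_a}^2=\big(\tfrac12+o(1)\big)d^2,\qquad\text{that is,}\qquad\frac1{rN}\sum_{a=1}^r\Tr S_{w_a}^2\to\frac34 .
\]
By ii), the family $(S_w)_{w\in E_-}$ becomes contractive after division by $\frac{\sqrt3}2+o(1)$, and its defect then tends to zero. Since $r\to\infty$ and $N/r\to2$, this contradicts Theorem \ref{thm:rect}.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:eff}.}
\begin{proof}
Write $h\in\mathcal H_3$ as $h(x)=F(x,x,x)$ with $F$ symmetric and $t=0$. Theorem \ref{thm:banach} and \eqref{eq:mom} give
\[
\frac{\|h\|_\infty^2}{\|h\|_2^2}=\frac{d+4}3\cdot\frac{d(d+2)\|F\|^2}{2\hs F^2}.
\]
The claim follows from Theorem \ref{thm:cubic} and Proposition \ref{prop:eff}. For $\beta=3$, the sixth moments of $U$ give $\lambda_3=36/(d(d+2)(d+4))^2$ and $v_3=15/(d(d+2)(d+4))$. Hence $\lambda_3(d+4)/(3v_3)=4/(5d(d+2))$, which is \eqref{eq:main}.
\end{proof}

\end{document}
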